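# Deadlock-Free Leader-Follower Consensus for Unknown Multiagent Systems under a Leader Clearance Condition and Arbitrary Switching of Rooted Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** *A distributed, model-free control law is constructed for $N$ heterogeneous followers in Brunovsky form of order $n\ge2$, which track a leader among finitely many unknown, possibly overlapping spherical obstacles. The directed network may switch among leader-rooted graphs with no dwell time. We assume bounded disturbances and leader motion, unconstrained inputs, a common clock, and exact sensing and message exchange at short range. The leader must stay uniformly farther than $R+Nd$ from the obstacle centers, where $R$ is the obstacle radius and $d$ is the largest required separation between agents. The law then prevents collisions from every collision-free initial state. Suppose also that the desired formation eventually has a prescribed positive safety margin. Then the tracking errors converge exponentially, with bounded inputs, if and only if some collision-free motion of the followers converges to the formation. The constant $R+Nd$ cannot be lowered for this law, or for any law whose trajectories depend continuously on the initial state over an initial time interval. The construction uses exhaustive planning and fast maneuvers, and no efficiency claim is made.*

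## Nomenclature

| Symbol | Meaning |
|---|---|
| $D$ | Time derivative |
| $q_i,\ \psi_i$ | Position and formation offset of agent $i$ (the leader is agent $0$) |
| $d_{ij},\ d$ | Required separations and their maximum |
| $O_c,\ R,\ \Xi$ | Obstacle centers, radius and number |
| $F(y_0)$ | Collision-free configurations when the leader is at $y_0$ |
| $\eta$ | Sensing margin |
| $\zeta_i$ | Follower $i$'s estimate of the leader's position |
| $\rho,\ W$ | Performance function and potential |
| $v_i,\ \kappa_s$ | Maneuver velocity and level of the $s$-th maneuver |

## 1 Introduction

A formation controller must bring each follower to its place and keep the agents clear of each other and of obstacles. These goals can conflict. Repulsion may balance attraction and produce a deadlock, or a moving leader may press a chain of followers against an obstacle. Both problems are harder when the dynamics are unknown and the network changes.

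Koulong and Pakniyat [1] study this setting for uncertain Brunovsky agents. Their Theorem 4.1 states ultimate boundedness of the tracking errors, stability, and collision and obstacle avoidance. It assumes an average dwell time and neural approximations with bounded errors, and every follower's control uses the leader's state. Their later tube-based design [2] gives safety together with bounds on the formation error.

Stronger conclusions are known for parts of the problem. Liu and Huang [3] obtain asymptotic consensus over jointly connected networks, for parametric uncertainty and without collision constraints. Schaa et al. [4] keep unknown higher-order agents within prescribed distance funnels on fixed tree or rigid graphs, without obstacles. Cheng et al. [5] prove safety and convergence over varying networks for known dynamics, assuming that a Lyapunov–barrier program is everywhere feasible. Verginis and Dimarogonas [6] extend navigation functions [7] to uncertain second-order robots, with almost global convergence to fixed goals among separated obstacles.

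In motion planning, an algorithm is called complete if it succeeds whenever a solution exists. Decentralized planners with completeness guarantees are known on graphs and grids [8, 9]. Knepper and Rus [10] give communication conditions under which an ensemble of planners inherits completeness. We know of no corresponding closed-loop result for unknown disturbed dynamics, a moving leader, and obstacles sensed only at short range.

This paper provides one. Its contributions, under Assumptions 2.1–2.4, are the following.

1. Collisions are avoided from every collision-free initial state, without a dwell time or an approximation model. Obstacles may overlap, and no barrier program is assumed feasible.
2. For formations with an eventual safety margin, ultimate boundedness is strengthened to exponential convergence with bounded inputs. The condition for convergence is also necessary, even for a centralized controller that knows the models, the map and the future.
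3. The leader clearance $R+Nd$ is shown to be sharp among laws that are initially continuous in the initial state.

These gains have a cost. Unlike [1], we require the clearance and explicitly assume a bounded leader trajectory. Nearby followers also exchange planning data as well as states.

Section 2 states the problem and Section 3 develops the estimates. Section 4 gives the controller and the main results. Section 5 works through an example, and Section 6 concludes. The geometric proofs are in Appendix A.

## 2 Problem Formulation

Let $n\ge2$ and $p\ge1$. Follower $i\in\{1,\dots,N\}$ obeys
$$
\dot x_i^k=x_i^{k+1}\quad(k<n),\qquad \dot x_i^n=f_i(x_i)+u_i+w_i(t), \tag{1}
$$
with $x_i^k,u_i\in\mathbb R^p$. The leader obeys the same chain with $\dot x_0^n=f_0(x_0,t)$ and does not react to the followers. Write $q_i=x_i^1$ and $q=(q_1,\dots,q_N)$. For constant offsets $\psi_i$, the tracking errors are
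$$
\delta_i^k=D^{k-1}(q_i-q_0-\psi_i),\qquad k=1,\dots,n.
$$

Consider follower positions $y=(y_1,\dots,y_N)$ and a leader position $y_0$. The *gap* between agents $i$ and $j$, one of which may be the leader, is $\|y_i-y_j\|-d_{ij}$, where $0<d_{ij}=d_{ji}\le d$. The gap between follower $i$ and obstacle $c\in\{1,\dots,\Xi\}$ is $\|y_i-O_c\|-R$, where $R>0$.

Let $F(y_0)$ be the open set of configurations $y$ whose gaps are all positive. The desired configuration is
$$
y^*(y_0)=(y_0+\psi_1,\dots,y_0+\psi_N).
$$

**Assumption 2.1.** A measurable signal $\sigma(t)$ selects among finitely many weighted digraphs on $\{0,\dots,N\}$, each containing a spanning tree rooted at the leader. The weight $a_{ij}^\sigma\ge0$ is positive when $i$ receives from $j$.

**Assumption 2.2.** Each $f_i$ is locally Lipschitz and each $w_i$ is measurable and bounded. The leader satisfies $\|D^mq_0\|\le X$ almost everywhere for $0\le m\le n$. The followers know none of these functions or bounds.

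**Assumption 2.3.** The followers share a clock and a coordinate frame. Each knows its own label, state, offset and required separations. For a given $\eta>0$, a follower *senses* any object whose gap to it is at most $\eta$. It then obtains the center of the obstacle or the state of the agent. Two followers that sense each other can exchange messages without delay.

**Assumption 2.4.** $\inf_{t,c}\|q_0(t)-O_c\|>R+Nd$.

The leader therefore stays in a compact subset $\mathcal K$ of the open set
$$
\Omega=\{y_0:\ \|y_0-O_c\|>R+Nd\ \text{ for all }c\}.
$$
If agents only need to stay a positive distance apart, as in item 3 of [1, Theorem 4.1], then $d$ may be chosen small. Assumption 2.4 then says only that the leader keeps a positive distance from the obstacles.

**Definition 2.1.** The formation is *$\eta$-clear* if all gaps of $y^*(q_0(t))$ are at least $2\eta$ for all large $t$. It is *attainable* from $q(0)$ if there is a continuous motion $y(t)$, $t\ge0$, with
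$$
y(0)=q(0),\qquad y(t)\in F(q_0(t)),\qquad y(t)-y^*(q_0(t))\to0 .
$$

Assumption 2.3 remains true when $\eta$ is decreased, so the designer may make the required margin as small as desired. Attainability imposes no dynamics, speed limit or uniform margin on $y(t)$. It is necessary for safe convergence under any controller.

## 3 Methodology

Choose a rate $\lambda>0$, a period $T>0$ and a floor $\rho_\infty\in[0,1]$, and set
$$
\rho(t)=e^{-\lambda t}+\rho_\infty .
$$
A constant is *structural* if it depends only on $N,n,p$, the separations, offsets and obstacles, the graph family, $X,\mathcal K,\eta,\lambda$ and $T$. In particular, it is independent of the initial states, $f_i$, $w_i$, $\sigma$ and $\rho_\infty$. We write $\varphi\lesssim\rho$ if $\limsup_{t\to\infty}\|\varphi(t)\|/\rho(t)$ is at most a structural constant.

### 3.1 Filtered Errors

**Lemma 3.1.** *Let $(D+2\lambda)^l\chi=\varphi$. If $\varphi$ is bounded on $[0,t^*)$, so are $\chi,\dots,D^l\chi$. If $\varphi\lesssim\rho$, then $D^m\chi\lesssim\rho$ for $0\le m\le l$.*

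*Proof.* For $l=1$, use variation of constants together with $e^{-2\lambda t}/\rho(t)\to0$ and $\rho(s)\le e^{\lambda(t-s)}\rho(t)$ for $s\le t$. Iteration gives the claims for each $(D+2\lambda)^j\chi$ with $j\le l$. The derivatives of $\chi$ are linear combinations of these. ∎

### 3.2 Local Estimation of the Leader

The signal $z_0=(D+2\lambda)^{n-1}q_0$ is a linear function of the leader's state. Starting from zero initial values, follower $i$ runs
$$
\dot z_i=-\frac1\rho\sum_{j=0}^Na_{ij}^{\sigma(t)}(z_i-z_j),\qquad (D+2\lambda)^{n-1}\zeta_i=z_i . \tag{2}
$$

**Lemma 3.2.** *The signals $\zeta_i,\dots,D^n\zeta_i$ are bounded, and $D^m(\zeta_i-q_0)\lesssim\rho$ for $0\le m\le n-1$.*

*Proof.* We use a weighted sum of sorted errors, a device found in [11]. Put $\nu_i=\|z_i-z_0\|$, so that $\nu_0=0$. Almost everywhere,
$$
\dot\nu_i\le\rho^{-1}\sum_ja_{ij}^\sigma(\nu_j-\nu_i)+C,
$$
where the structural constant $C$ bounds $\|\dot z_0\|$.

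Let $\underline a$ and $\bar a$ be the smallest and largest positive weights. Define $\theta_1<\dots<\theta_N$ by
$$
\underline a\,\theta_m=1+N\bar a\sum_{l<m}\theta_l,
$$
and put $\Theta=\sum_m\theta_m$. Let $V$ be the maximum of $\sum_m\theta_m\nu_{\pi(m)}$ over all permutations $\pi$. It is locally Lipschitz in time.

At a time when $V$ and all $\nu_i$ are differentiable, relabel the followers so that $\nu_1\le\dots\le\nu_N$. The identity permutation is then maximizing, so $\dot V=\sum_i\theta_i\dot\nu_i$. In the sum $\sum_{i,j}\theta_ia_{ij}^\sigma(\nu_j-\nu_i)$, the increment $\nu_m-\nu_{m-1}$ has coefficient
$$
\sum_{1\le i<m\le j}\theta_ia_{ij}^\sigma-\sum_{j<m\le i}\theta_ia_{ij}^\sigma
\le N\bar a\sum_{i<m}\theta_i-\underline a\,\theta_m=-1 .
$$
Here we used that the spanning tree has an edge from $\{0,\dots,m-1\}$ into $\{m,\dots,N\}$. Hence $\dot V\le-\nu_N/\rho+\Theta C$. Since $V\le\Theta\nu_N$,
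$$
\rho\,D(V/\rho)\le-(\Theta^{-1}-|\dot\rho|)\,V/\rho+\Theta C .
$$
As $\dot\rho\to0$ and $\rho\le2$, the ratio $V/\rho$ is bounded and its upper limit is at most $2\Theta^2C$.

Thus $z_i-z_0\lesssim\rho$, and $\dot z_i$ is bounded by (2). Apply Lemma 3.1 to $\zeta_i-q_0$. Differentiating the second equation of (2) then bounds $D^n\zeta_i$. ∎

### 3.3 Potential Function

For $s>0$ and $e\in\mathbb R^p$, let
$$
\beta(s)=\max\{s^{-1}-\eta^{-1},0\}^{n+1},\qquad U(e)=\lambda\|e\|^2+\tfrac\lambda2\|e\|^4 .
$$
Given goals $g=(g_1,\dots,g_N)$, define on $F(y_0)$ the $C^n$ function
$$
W(y,y_0,g)=\sum_{\text{pairs}}\beta(\text{gap})+\sum_{i=1}^NU(y_i-g_i). \tag{3}
$$
The symbols $\nabla$ and $\nabla_i$ denote gradients in $y$ and $y_i$.

The next three lemmas are proved in Appendix A. The first says that large repulsive forces cannot cancel. It also bounds the leader's effect on $W$ by the followers' ability to decrease $W$.

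**Lemma 3.3.** *Let $y_0$ range over a compact subset of $\Omega$, and let $g$ range over a bounded set. There is a constant $C$ such that, for all $y\in F(y_0)$,*
$$
W^{3/4}+\|\partial_{y_0}W\|+\|\partial_gW\|\le C\,(1+\|\nabla W\|).
$$

**Lemma 3.4.** *Let $y_0(t)$ and $g(t)$ move in such sets with speed at most $M$. Let $\dot y=-\nabla W+\varphi(t)$, with $\|\varphi\|\le M$ and $y(t_0)\in F(y_0(t_0))$. There are $A,b>0$, depending only on $W$, these sets and $M$, such that for $t>t_0$,*
$$
W(t)\le\max\{W(t_0),A\},\qquad W(t)\le A+b\,(t-t_0)^{-2}. \tag{4}
$$
*In particular, $y$ stays bounded and its gaps stay bounded away from zero.*

**Lemma 3.5.** *Consider the triples $(y,y',y_0)$ with $y_0\in\Omega$ and $y,y'\in F(y_0)$. Those for which $y$ and $y'$ lie in the same component of $F(y_0)$ form a relatively open and closed subset.*

## 4 Main Result

### 4.1 Proposed Distributed Control Law

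Put $g_i=\zeta_i+\psi_i$ and $e_i=q_i-g_i$. With the maneuver velocity $v_i$ of Section 4.2, define
$$
\omega_i=\dot e_i+\nabla_iW(q,q_0,g)-v_i,\qquad r_i=(D+2\lambda)^{n-2}\omega_i . \tag{5}
$$
The control is
$$
u_i=-\frac{\xi_i}{1-\|\xi_i\|^2},\qquad \xi_i=\frac{r_i-r_i(0)e^{-2\lambda t}}{\rho}. \tag{6}
$$
By the chain rule, $r_i$ is a function of follower $i$'s own variables and of the objects it senses. The terms for all other objects vanish. No measured signal has to be differentiated.

Equation (6) is a funnel controller [12]. Applying it to a filtered error from a potential-based velocity follows [4], and funnels that shrink to zero are studied in [13]. We will use (5) in the form
$$
\dot q=-\nabla W+\dot g+v+\omega . \tag{7}
$$

### 4.2 Proposed Local Maneuver Laws

Each follower plans for the agents and obstacles it knows, and rehearses its part of the plan. If it encounters something unexpected, it stops. All followers then retrace their steps and try again with what they have learned. Merging planning problems only after a conflict is an idea from graph search [8, 14]. Here, retracing keeps the recorded starting positions valid after followers have moved out of range.

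**Schedule.** Fix common positive integers $\kappa_1,\kappa_2,\dots$, called *levels*. The $s$-th *window* is $[sT,\,sT+T/(2\kappa)]$, where $\kappa=\kappa_s$. Outside the windows, $v_i=0$. Inside a window, the *commanded position* is
$$
\hat q_i(t)=q_i(sT)+\int_{sT}^tv_i .
$$

A window consists of $\kappa$ forward passes separated by $\kappa-1$ backward passes. Each pass has $\kappa^2$ steps, and all steps have equal duration. In one step, $\hat q_i$ moves along a segment by a vector in $\kappa^{-1}\{-1,0,1\}^p$. It uses a fixed smooth monotone time profile whose derivatives all vanish at both ends. Thus $v_i$ is smooth, and for fixed $T$ and $p$ each of its derivatives has a bound depending only on $\kappa$.

**Tables and plans.** The *record* of follower $j$ contains its label, its required separations, and $q_j(sT),\zeta_j(sT),g_j(sT)$. A *table* is a set of records and obstacles. At the start of a window, each follower's table contains only its own record.

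For a table $\mathcal T$, let $W_{\mathcal T}$ consist of the terms of (3) that involve only members of $\mathcal T$ and the leader. In these terms, $g_j$ is frozen at $g_j(sT)$, and the leader's position in the pair $\{0,j\}$ is replaced by $\zeta_j(sT)$. Set $W_{\mathcal T}=\infty$ if one of its gaps is nonpositive.

A *route* is a sequence $y^0,\dots,y^{\kappa^2}$ of joint positions of the followers in $\mathcal T$. It starts at their recorded positions, uses allowed steps, and ends with $\|y_j-g_j(sT)\|\le\eta/4$ for each of them. Its cost is $\max_mW_{\mathcal T}(y^m)$.

The *plan* of $\mathcal T$ is a route of least finite cost. Ties are broken by a common rule that prefers the constant sequence. If no route has finite cost, the plan is the constant sequence. This is a finite search, and equal tables give equal plans. If the constant sequence is a route, then it is the plan, because every route contains $y^0$.

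**Forward pass.** Tables stay fixed during the pass. At the start of each step, follower $i$ *meets* another follower or an obstacle if it senses it and their gap, computed from commanded positions, is at most $\eta/2$. It halts for the rest of the pass if it meets

- (a) an obstacle missing from its table,
- (b) a follower with a different table, or
- (c) a follower that halted at an earlier step of this pass.

A follower that has not halted executes its part of the next step of its plan. After the pass, each follower adds to its table the obstacles it met and the tables of the followers it met. Meetings after halting count as well.

**Backward pass.** Each follower undoes its forward steps, including rests, in reverse order. Every forward pass therefore begins at $\hat q=q(sT)$.

### 4.3 Leader-Follower Formation Consensus

**Theorem 4.1.** *Let Assumptions 2.1–2.4 hold. There are structural constants $\kappa^*$ and $\rho^*\in(0,1]$ with the following property. For every initial state with $q(0)\in F(q_0(0))$, every $\rho_\infty\in[0,1]$ and every sequence of levels, the closed loop (1), (2), (5), (6) has a unique solution on $[0,\infty)$, and:*

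1. ***Synchronization.*** *Suppose that the formation is $\eta$-clear, that $\rho_\infty\le\rho^*$, and that $\kappa_s\ge\kappa^*$ for all large $s$. If the formation is attainable, then $v$ vanishes after a finite time and $\delta_i^k\lesssim\rho$ for all $i,k$. For $\rho_\infty=0$, the errors tend to zero if and only if the formation is attainable, and they are then $O(e^{-\lambda t})$.*

2. ***Stability.*** *If the levels are bounded, or if $v$ vanishes after a finite time, then all states and inputs are bounded and all gaps are bounded away from zero. For bounded levels, the tracking errors have an ultimate bound independent of the initial state, $f_i$, $w_i$ and $\sigma$.*

3. ***Collision/obstacle avoidance.*** *In every case, $\|q_i-q_j\|>d_{ij}$ and $\|q_i-O_c\|>R$ for all $t\ge0$, all followers $i$, all agents $j\ne i$ and all obstacles $c$.*

The choice $\rho_\infty=0$, $\kappa_s=s$ meets both thresholds without knowledge of them. The choice $0<\rho_\infty\le\rho^*$, $\kappa_s\equiv\kappa\ge\kappa^*$ keeps the gain $1/\rho$ and the inputs bounded even when the formation is not attainable.

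*Proof.* **Part 1: Existence and avoidance.** Between step boundaries, the closed loop is a Carathéodory equation. It is locally Lipschitz in the state on the domain $q\in F(q_0(t))$, $\|\xi_i\|<1$. Initially $\xi_i=0$. Step boundaries do not accumulate, and $\xi_i$ is continuous across them because $v$ is smooth. Hence there is a unique maximal solution, defined on some interval $[0,t^*)$.

Suppose $t^*<\infty$. Then $v,\dots,D^{n-1}v$ are bounded on $[0,t^*)$. Since $\|\xi_i\|<1$, each $r_i$ is bounded, and Lemma 3.1 bounds $\omega,\dots,D^{n-2}\omega$. By (7) and Lemmas 3.2 and 3.4, $q$ is bounded and its gaps are bounded away from zero. All partial derivatives of $W$ up to order $n$ are therefore bounded along the solution.

Differentiating (7) $m$ times expresses $D^{m+1}q$ through lower derivatives of $q$ and bounded signals. Taking $m=0,\dots,n-2$ bounds the full state.

By (1) and (5), $\dot r_i=u_i+\Delta_i$. The term $\Delta_i$ is built from $f_i(x_i)$, $w_i$, the agents' states, partial derivatives of $W$ up to order $n$, and the signals $\zeta_i,\dots,D^n\zeta_i$ and $v_i,\dots,D^{n-1}v_i$. It contains no input and is bounded. Consequently
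$$
\rho\,\dot\xi_i=u_i+\bigl(\Delta_i+2\lambda r_i(0)e^{-2\lambda t}-\dot\rho\,\xi_i\bigr),
$$
where the bracket has norm at most some $M_i$. This gives
$$
\tfrac\rho2\,D\|\xi_i\|^2\le-\|\xi_i\|\,(\|u_i\|-M_i).
$$
The norm $\|u_i\|$ is an increasing function of $\|\xi_i\|$ and starts at zero. Hence $\|u_i\|\le M_i$, and $\|\xi_i\|$ is bounded away from $1$. The solution stays in a compact subset of its domain, which contradicts maximality. Thus $t^*=\infty$, and item 3 holds.

By (6), $r_i\lesssim\rho$. Lemma 3.1 then gives
$$
D^m\omega_i\lesssim\rho,\qquad 0\le m\le n-2. \tag{8}
$$

**Part 2: Stability.** Under either hypothesis of item 2, $v,\dots,D^{n-1}v$ are bounded on $[0,\infty)$. The estimates of Part 1 then hold on the whole half-line.

Suppose the levels are bounded. By Lemma 3.2 and (8), $g$, the forcing $\dot g+v+\omega$, and the first $n-2$ derivatives of this forcing have ultimate bounds depending only on structural constants and $\max_s\kappa_s$. The second inequality in (4) gives such a bound for $W$. Differentiating (7) as before gives one for the state. This proves item 2.

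**Part 3: Synchronization.** If the errors tend to zero, then $q(t)$ itself shows that the formation is attainable. Conversely, assume attainability and the other hypotheses of item 1. Put
$$
\varepsilon=\min\{\eta/16,\ (1-e^{-\lambda T})\eta/4\}.
$$
Below we choose a small structural $\varepsilon_0\in(0,1]$ and a large structural $\kappa^*$. The constants $W_1,\mu_1,M_1,\Lambda,\mu_0,W_2,\mu,C_1$ introduced in this part do not depend on these two choices.

Once $\varepsilon_0$ is fixed, Lemma 3.2 and (8) provide a structural $\rho^*$ such that $\rho_\infty\le\rho^*$ implies
$$
\|\zeta_i-q_0\|,\ \|\dot\zeta_i-\dot q_0\|,\ \|\omega_i\|\le\varepsilon_0 \tag{9}
$$
for all large $t$. We consider only times so late that (9) holds, the formation has gaps at least $2\eta$, and $\kappa_s\ge\kappa^*$.

*Step 1: Late windows start in a fixed compact set.* Let $y(t)$ be the motion in Definition 2.1. It starts at $q(0)$, so by Lemma 3.5 the points $q(t)$ and $y(t)$ lie in the same component of $F(q_0(t))$ for all $t$. For large $t$, the segment from $y(t)$ to $y^*(q_0(t))$ is collision-free. Hence $q(t)$ and $y^*(q_0(t))$ lie in the same component.

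We have $v=0$ on $[sT-T/2,\,sT]$. By (7), (9) and the second inequality in (4), $W(sT)\le W_1$ for all large $s$, with $W_1$ structural. This holds whatever happened in earlier windows. Thus $q(sT)$ has gaps at least $\mu_1>0$ and norm at most $M_1$, both structural.

Let $Z$ be the set of pairs $(y,y_0)$ such that

- $y_0\in\mathcal K$, and $y^*(y_0)$ has gaps at least $2\eta$;
- $\|y\|\le M_1$, and $y$ has gaps at least $\mu_1$;
- $y$ and $y^*(y_0)$ lie in the same component of $F(y_0)$.

By Lemma 3.5, $Z$ is compact. Fix a late window, so that $(q(sT),q_0(sT))\in Z$. Write $\kappa=\kappa_s$, and let $\ell=\sqrt p/\kappa$ be the largest step length.

*Step 2: Every table has a plan with a uniform margin.* For each point of $Z$, some polygonal path in $F(y_0)$ joins $y$ to $y^*(y_0)$. After adding short end segments, the same path serves a neighborhood of that point, with uniform length and margin. A finite subcover gives structural $\Lambda,\mu_0>0$ such that every point of $Z$ has a path of length at most $\Lambda$ with gaps at least $\mu_0$.

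Require $\kappa^*>\Lambda$ and $\ell+\varepsilon_0\le\min\{\mu_0/2,\eta/4\}$. Sample the path from $q(sT)$ at $\kappa^2+1$ points equally spaced in arc length. Round the samples to the lattice $q(sT)+\kappa^{-1}\mathbb Z^{Np}$. Successive rounded coordinates differ by less than $2/\kappa$, hence by at most $1/\kappa$. Rounding moves each follower by at most $\ell/2$.

By (9), the result is a route for the table of all followers and obstacles. Its gaps are at least $\mu_0/2$ and its positions are structurally bounded. Its cost is therefore at most a structural $W_2$.

All terms of $W$ are nonnegative, so restricting this route to any smaller table does not increase its cost. Every plan is thus a route of cost at most $W_2$. Choose $0<\mu\le\min\{\mu_0/2,\eta/2\}$ with $\beta(\mu)>W_2$. At every node of the plan of a table $\mathcal T$, the gaps in $W_{\mathcal T}$ are at least $\mu$ and the positions are structurally bounded.

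*Step 3: The ideal maneuver is collision-free.* Call the maneuver *ideal* if the sensing requirement is removed from the definition of a meeting. The ideal maneuver is determined by the records and the obstacles. We claim that its commanded gaps are always at least $\mu-2\ell$. Here the gap from follower $i$ to the leader is measured using $\zeta_i(sT)$.

All gaps are at least $\mu$ at the start of a forward pass. Suppose follower $i$ moves during a step. It has not halted, so it begins at the current node of its plan. At that instant:

- its gap to the leader is at least $\mu$;
- its gap to any follower or obstacle it does not meet exceeds $\eta/2\ge\mu$;
- any obstacle it meets is in its table by (a), so that gap is at least $\mu$;
- any follower it meets is at the same node of the same plan by (b) and (c), so that gap is at least $\mu$.

During the step these gaps fall by at most $2\ell$. The gap of a pair with no moving member is unchanged. Induction over the steps proves the claim for forward passes. Backward passes retrace the same segments, so it holds for them too.

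*Step 4: The ideal maneuver succeeds.* Suppose that no table grows after some forward pass. Then no follower met an unknown obstacle. Any two followers that met had equal tables, since each table contains the other. Nobody halted through (a) or (b), so nobody halted through (c). All later forward passes repeat this one.

The total size of the tables starts at $N$ and is at most $N(N+\Xi)$. Require $\kappa^*\ge N(N+\Xi)$. Then nobody halts in the last forward pass, and at the end of the window
$$
\|\hat q_i-g_i(sT)\|\le\eta/4\qquad\text{for every }i. \tag{10}
$$

*Step 5: The agents follow the ideal maneuver.* Require each of $\ell$, $\varepsilon_0$ and $XT/\kappa^*$ to be at most $\mu/16$. Consider the longest initial part of the window on which $\|q_i-\hat q_i\|\le\mu/8$ for all $i$.

On this part, two followers, or a follower and an obstacle, with commanded gap at most $\eta/2$ have true gap at most $\eta$. The sensing requirement is then automatic. By induction over the steps, the maneuver coincides with the ideal one.

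Step 3 and (9) show that all true gaps are at least
$$
\mu-2\ell-\mu/4-\varepsilon_0-XT/\kappa\ \ge\ \mu/2 .
$$
The positions are structurally bounded. Hence $\dot g$ and
$$
D(q-\hat q)=\dot g-\nabla W+\omega
$$
have norms at most a structural $C_1$.

Require $C_1T/\kappa^*<\min\{\mu/8,\varepsilon/2\}$. The deviation $\|q_i-\hat q_i\|$ starts at zero and cannot reach $\mu/8$, so the part considered is the whole window. Let $t'$ be the end of the window. Both $\|q_i(t')-\hat q_i(t')\|$ and $\|g_i(t')-g_i(sT)\|$ are at most $\varepsilon/2$. By (10),
$$
\|e_i(t')\|\le\eta/4+\varepsilon<\eta/3 .
$$

*Step 6: The formation is retained.* Require $\varepsilon_0\le\min\{\eta/6,2\lambda\varepsilon\}$. While all $\|e_i\|\le\eta/3$, we have $\|\delta_i^1\|\le\eta/2$. All gaps are then at least $\eta$, and the repulsive terms vanish. If also $v=0$, equation (5) gives
$$
\dot e_i=-2\lambda(1+\|e_i\|^2)e_i+\omega_i . \tag{11}
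$$
Therefore, for as long as $v$ remains zero after $t'$,
$$
\|e_i(t)\|\le\varepsilon+\tfrac\eta4e^{-2\lambda(t-t')}<\eta/3 .
$$
Every later window begins at least $T/2$ after $t'$. At its start, this estimate gives $\|e_i\|\le\varepsilon+\frac\eta4e^{-\lambda T}\le\eta/4$. The constant sequence is then a route for every table, so every plan is constant. By induction over the windows, $v=0$ and (11) holds for all $t\ge t'$.

Now $D\|e_i\|\le-2\lambda\|e_i\|+\|\omega_i\|$, so $e_i\lesssim\rho$ by comparison and Lemma 3.1. Differentiate (11) up to $n-2$ times and use (8) and $\rho\le2$. This gives $D^me_i\lesssim\rho$ for $m\le n-1$. Finally, by Lemma 3.2,
$$
\delta_i^k=D^{k-1}e_i+D^{k-1}(\zeta_i-q_0)\lesssim\rho. \qquad ∎
$$

When the obstacles are well separated, attainability need not be checked.

**Corollary 4.2.** *In the setting of item 1 of Theorem 4.1, let $p\ge2$ and $\|O_c-O_{c'}\|>2R+(N-1)d$ for all $c\ne c'$. Then, from every collision-free initial state, the maneuvers cease, the inputs are bounded, and $\delta_i^k\lesssim\rho$.*

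*Proof.* See Appendix A.3. ∎

### 4.4 Sharpness of the Leader Clearance Requirement

The distance $R+Nd$ is the length of a straight chain of followers wedged between an obstacle and the leader. Jammed configurations are known to govern the topology of hard-sphere configuration spaces [15]. We show that a continuous law cannot avoid this chain from every initial state.

**Theorem 4.3.** *Let all $d_{ij}=d$, and let there be one obstacle, with center $O$. Fix a continuous leader motion with $\|q_0(0)-O\|>R+Nd$. Suppose that a control law produces a collision-free motion on $[0,t_1]$ from every $q(0)\in F(q_0(0))$, the other initial values being fixed. Suppose that $q(t)$ is jointly continuous in $t$ and $q(0)$. Then*
$$
\|q_0(t)-O\|>R+Nd\qquad\text{for all }t\in[0,t_1].
$$

The law may be centralized and may know the models and the leader's future motion.

*Proof.* Suppose instead that the distance first equals $R+Nd$ at time $t_2\le t_1$. Choose $\epsilon>0$ so that the radii $R_j=R+(j-1)d+j\epsilon$ satisfy $R_N+d<\|q_0(0)-O\|$. For $\vartheta\in\mathcal M=(S^{p-1})^N$, start the followers at $q_j(0)=O+R_j\vartheta_j$. All these configurations are collision-free.

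For $t\le t_2$, consider the inversion centered at the leader,
$$
I_t(x)=\frac{x-q_0(t)}{\|x-q_0(t)\|^2}.
$$
The points $P_0=I_t(O)$ and $P_j=I_t(q_j(t))$, $1\le j\le N$, are well defined and distinct. Hence
$$
\Phi_t(\vartheta)=\left(\frac{P_j-P_{j-1}}{\|P_j-P_{j-1}\|}\right)_{j=1}^N
$$
is a homotopy of maps $\mathcal M\to\mathcal M$.

At $t=0$, the closed ball of radius $R_j$ about $O$ does not contain the leader, so its image under $I_0$ is a ball. The points $P_0$ and $P_{j-1}$ lie in the interior of this image, and $\vartheta_j\mapsto P_j$ parametrizes its boundary. In the $j$-th component of $\Phi_0$, slide $P_{j-1}$ to $P_0$ along a segment. This deforms $\Phi_0$ into a product of homeomorphisms of spheres.

Thus $\Phi_{t_2}$ is homotopic to a homeomorphism, and so it is surjective. For $p\ge2$ this is because its degree is $\pm1$. For $p=1$, the set $\mathcal M$ is finite and homotopic maps are equal.

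Choose $\vartheta$ so that every component of $\Phi_{t_2}(\vartheta)$ equals $P_0/\|P_0\|$. Then $P_j=s_jP_0$ with $1<s_1<\dots<s_N$. Undoing the inversion gives $q_j=q_0+(O-q_0)/s_j$. The followers therefore lie in order on the segment from $O$ to $q_0(t_2)$. Their gaps are positive, so this segment is longer than $R+Nd$, a contradiction. ∎

The continuity hypothesis holds for every locally Lipschitz feedback. It also holds for the proposed law on $[0,T]$, where $v=0$. A leader satisfying Assumption 2.2 can reach distance $R+Nd$ within any such interval. Hence Theorem 4.1 fails even if the strict inequality in Assumption 2.4 is only weakened to a non-strict one.

## 5 Illustrative Example

The following example is checked by hand rather than by simulation. Take $p=N=2$, $d_{ij}=R=1$ and $\eta=0.1$, with any order $n\ge2$ and any follower dynamics satisfying Assumption 2.2.

Place obstacles at $(m,\pm1.2)$ for $m=0,\dots,5$ and at $(-1,0)$. They form a dead-end corridor in which the followers cannot pass each other. Let
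$$
q_0(t)=(12+\tfrac12\sin t,\ 0),\qquad \psi_1=(-11,0),\qquad \psi_2=(-9,0).
$$
The leader stays at least $6.5$ from every obstacle center, while $R+Nd=3$. All gaps of the formation are at least $0.2$, so it is $\eta$-clear. Let the network alternate between $0\to1\to2$ and $0\to2\to1$ at the times $\sqrt1,\sqrt2,\sqrt3,\dots$. This signal has no positive average dwell time.

Start the followers in the wrong order, at $q_1(0)=(3,0)$ and $q_2(0)=(1,0)$. They can leave the corridor along its axis, exchange places by a half-turn about $(8,0)$, and return. The formation is therefore attainable. With $\rho_\infty=0$ and $\kappa_s=s$, Theorem 4.1 gives collision-free exponential convergence with bounded inputs, although neither follower is given the map.

Now add an obstacle at $(6,0)$. The obstacles cover the boundary of the rectangle $[-1,6]\times[-\frac12,\frac12]$. The followers can neither leave it nor exchange order, so no safe controller reaches the formation. The proposed law still prevents collisions, and with bounded levels its inputs remain bounded.

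## 6 Conclusion

Under Assumptions 2.1–2.4, one distributed law safely reaches every $\eta$-clear formation that any collision-free motion can reach. It needs no model, obstacle map or dwell time. The leader clearance it requires is sharp among laws that are initially continuous in the initial state.

Several limitations remain. Plans are found by exhaustive search, which is treated as instantaneous. Maneuvers can be very fast, and the thresholds $\kappa^*$ and $\rho^*$ are not explicit. Exact convergence uses an unbounded gain $1/\rho$ and noise-free measurements. With unbounded levels, bounded inputs are proved only when the maneuvers cease. Natural next problems are completeness under prescribed actuator limits, and the least clearance needed by laws that may act discontinuously from the initial instant.

## Appendix A: Safety and Invariance Analysis

### A.1 The Gradient Inequality

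We use the curve selection lemma [16, Proposition 8.1.13]: if $x$ lies in the closure of a semialgebraic set $S$, there is a real-analytic arc $\gamma$ on $(-1,1)$ with $\gamma(0)=x$ and $\gamma((0,1))\subset S$. The first step below is a standard argument for Łojasiewicz-type inequalities; compare [17].

*Proof of Lemma 3.3.*

*Step 1: A bound on bounded sets.* Let $B$ be a sum of some of the terms $\beta(\text{gap})$. Regard it as a function of the follower positions that occur in it, with the leader and obstacles fixed. On any ball of its variables, wherever these gaps are positive,
$$
B\le C+\|\nabla B\| . \tag{12}
$$
Suppose not. The function $B$ is $C^1$ and semialgebraic. The semialgebraic set
$$
\{(y,\tau):\ y\text{ in the ball},\ \ \tau B(y)=1,\ \ \|\nabla B(y)\|\le B(y)\}
$$
then has a point $(\bar y,0)$ in its closure. Curve selection gives an arc $(y(s),\tau(s))$, $0<s\le\frac12$, of finite length in this set, with $\tau(s)\to0$ as $s\to0$. Along the arc, $|\frac{d}{ds}\log B(y(s))|\le\|y'(s)\|$. So $B$ is bounded on the arc, which contradicts $\tau\to0$.

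*Step 2: Clusters.* Choose $\eta_1\in(0,\eta]$ such that $\|y_0-O_c\|\ge R+Nd+(N+1)\eta_1$ on the given compact set. Call a pair *tight* if its gap is less than $\eta_1$. A *cluster* is a component of the graph on the followers formed by tight pairs.

No cluster forms tight pairs with both the leader and an obstacle. Otherwise a chain through at most $N$ followers would give $\|y_0-O_c\|<N(d+\eta_1)+R+\eta_1$.

For a cluster $J$, let $B_J$ be the sum of the tight terms involving its members. The terms that are not tight are bounded, and so are their gradients. With $e_i=y_i-g_i$,
$$
\nabla_iW=\nabla_iB_J+\nabla U(e_i)+O(1),\qquad i\in J. \tag{13}
$$

*Step 3: Attractive terms.* Put $G=\|\nabla W\|$. We claim that $\|e_i\|^3\le C(1+G)$. If $J$ is tight with the leader or an obstacle, then $e_i$ is bounded for $i\in J$.

Otherwise, translation invariance gives $\sum_{j\in J}\nabla_jB_J=0$. By (13), $\|\sum_{j\in J}\nabla U(e_j)\|\le C(1+G)$. The vectors $e_j$, $j\in J$, differ by bounded amounts, so this sum equals $|J|\nabla U(e_i)+O(1+\|e_i\|^2)$. Since $\|\nabla U(e_i)\|\ge2\lambda\|e_i\|^3$, the claim follows.

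Consequently $(\sum_iU(e_i))^{3/4}$ and $\|\partial_gW\|$ are at most $C(1+G)$. By (13), so is $\|\nabla B_J\|$.

*Step 4: Repulsive terms.* If $J$ is tight with an obstacle, its members lie in a fixed bounded set and $B_J$ does not involve $y_0$. Otherwise $B_J$ involves no obstacle and is translation invariant. In that case, translate the leader to the origin if it occurs in $B_J$, and a member of $J$ if it does not.

In all cases, $B_J$ becomes one of finitely many functions, evaluated in a fixed ball. Thus (12) gives $B_J\le C(1+G)$.

Finally, if $B_J$ involves the leader, then it involves no obstacle, and translation invariance gives
$$
\partial_{y_0}B_J=-\sum_{i\in J}\nabla_iB_J .
$$
Summing over the clusters proves the lemma. ∎

### A.2 Decay of the Potential

*Proof of Lemma 3.4.* Put $G=\|\nabla W\|$. By Lemma 3.3,
$$
\dot W\le-G^2+MG+CM(1+G)\le-\tfrac12G^2+C'\le-cW^{3/2}+C''
$$
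for some positive constants $c,C',C''$. Let $A=(C''/c)^{2/3}$ and $b=4/c^2$. The right-hand side is negative when $W>A$, which gives the first bound in (4).

Since $(A+s)^{3/2}\ge A^{3/2}+s^{3/2}$ for $s\ge0$, the function $A+b(t-t_0)^{-2}$ is a supersolution. It tends to infinity as $t\downarrow t_0$, so comparison gives the second bound. By (3), a bound on $W$ bounds the positions and keeps the gaps away from zero. ∎

### A.3 Invariance of Connected Components

*Proof of Lemma 3.5.* A path in $F(y_0)$ is compact, so it stays collision-free under a small change of $y_0$. Its ends can be extended by short segments. This proves openness.

For closedness, let $(y^l,y'^l,y_0^l)\to(y,y',y_0)$, where a path in $F(y_0^l)$ joins $y^l$ to $y'^l$. Move the leader from $y_0^l$ to $y_0$ along a segment at unit speed. For large $l$, this segment lies in a fixed compact subset of $\Omega$. During this motion, let every point of the path evolve by $\dot y=-\nabla W$ with $g=0$.

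By Lemma 3.4, these solutions exist throughout the motion and remain collision-free. They depend continuously on their initial values, so they end in a path in $F(y_0)$. The duration of the motion tends to zero, and $\nabla W$ is bounded near $(y,y_0)$ and $(y',y_0)$. The ends of the new path therefore tend to $y$ and $y'$. Since $F(y_0)$ is open, $y$ and $y'$ lie in the same component. ∎

*Proof of Corollary 4.2.* Under the separation hypothesis, $\eta_1$ in A.1 can be chosen so that no cluster is tight with two obstacles. Each cluster is then tight with at most one body among the leader and the obstacles. The function $B_J$ is invariant under translating $J$ together with that body.

Step 4 of A.1 therefore treats each center $O_c$ exactly as it treats $y_0$, and bounds $\partial_{O_c}W$ as well. It follows that Lemmas 3.3–3.5 hold with the centers varying along with $y_0$, over the open set defined by the clearance and separation inequalities.

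Let $y_0\in\Omega$ and $y,y'\in F(y_0)$. Since $p\ge2$, they can be joined by a motion of $N$ distinct points that avoid the points $y_0$ and $O_c$. Multiply all positions, including $y_0$ and the centers, by $\alpha\ge1$, keeping $d_{ij}$ and $R$ fixed.

For large $\alpha$, the scaled motion has positive gaps. For every $\alpha\ge1$, the scaled endpoints are collision-free and the clearance and separation inequalities hold. By the extended Lemma 3.5, the endpoints lie in the same component for all $\alpha\ge1$, including $\alpha=1$.

Thus $F(y_0)$ is connected. Attainability was used in Part 3 of the proof of Theorem 4.1 only to place $q(t)$ and $y^*(q_0(t))$ in the same component. The synchronization conclusion therefore holds from every collision-free initial state, and item 2 bounds the inputs. ∎
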